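\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\one}{\mathbf{1}}
\newcommand{\Newt}{\mathcal{N}}
\newcommand{\Jump}{\mathcal{Q}}
\newcommand{\Round}{\mathcal{R}}
\newcommand{\Scales}{\mathcal{S}}
\newcommand{\PosSLP}{\mathrm{PosSLP}}

\title{Inference in Nonlinearly Recursive Factor Graph Grammars}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that inference in any factor graph grammar (FGG) with finite variable domains takes only polynomially many arithmetic operations, however the grammar recurses. If the equations for the sum--product have size $M$ and the factor values have $L$ bits, then $O(M^4(M+\log(Lb)))$ operations suffice to decide whether the sum--product is finite and to approximate it with relative error $2^{-b}$. Earlier bounds for the general case were exponential in $M$ and at least linear in $b$. The sum--product can also be compared exactly with a rational number, and for FGGs of bounded width this problem is polynomial-time Turing equivalent to PosSLP. The algorithm works on every monotone polynomial system, so the same equivalence holds for the termination problems of recursive Markov chains and probabilistic pushdown automata.
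\end{abstract}

\section{Introduction}
\label{sec:intro}

Factor graph grammars (FGGs), introduced by \citet{chiang+riley}, describe probability models whose structure is not fixed in advance, and they serve as a compilation target for recursive probabilistic programs \citep{perpl}. Inference in a FGG $G$ comes down to computing one number, its sum--product $Z_G$. Suppose that $G$ has $|G|$ rules with at most $k+1$ nodes each, and that no variable takes more than $m$ values. The main inference theorem of \citet[\S5.1]{chiang+riley} expresses $Z_G$ through the least solution of a monotone polynomial system. It solves this system in $O(|G|m^{k+1})$ operations if $G$ is nonrecursive, and in $O(|G|^3m^{3(k+1)})$ operations if $G$ is linearly recursive. But even a probabilistic context-free grammar (PCFG) is usually nonlinearly recursive, and then they obtain only successive approximations, with no bound on how many are needed.

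Much is known about such approximations. Newton's method converges on these systems \citep{ey,ekl}, and on $n$ equations of bit length $\lambda$, a decomposed version of it finds $b$ bits in $2^{O(n)}(\lambda+b)$ iterations \citep{sey}. This is the best general bound on the number of iterations that we know of, and Newton's method really can need $2^{n-1}$ iterations for the first bit \citep{ekl}. Polynomial bounds are known in special cases, notably when the coefficients in each equation sum to at most one \citep{esy-pps}. That property is lost as soon as a PCFG is intersected with a finite automaton, where the bound of \citet{esy-reg} is exponential in the nesting depth of critical components.

Exact questions, like whether $Z_G\geq 1$, can be answered in the existential theory of the reals. This puts them in PSPACE \citep{ey} and, by recent preprints, in the counting hierarchy \citep{meiburg,openai}. They are at least as hard as PosSLP, the problem that captures polynomial time with unit-cost arithmetic \citep{abkm,ey}. A matching upper bound is known when the coefficients sum to at most one \citep{esy-pps}, but to our knowledge not in general.

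Here, we add to Newton's method a second kind of step, called a \emph{jump}, and show that the combination is fast on every monotone polynomial system. Our contributions are the following.
\begin{itemize}
\item We define jumps and prove that they never overshoot the least solution (\S\ref{sec:jumps}).
\item We show that progress can be slow only near $2n$ values of the error. As a result, $O(n(\log n+\log\log(1/\eta)))$ steps bring the relative residual down to $\eta$, whatever the coefficients are (\S\ref{sec:convergence}).
\item We extend the theorem of Chiang and Riley to all FGGs with finite domains. The number of operations is polynomial in the size of the equations and \emph{logarithmic} in the number of bits requested (\S\ref{sec:approx}). Finiteness and comparison with a threshold can be decided exactly, and at bounded width both are equivalent to PosSLP (\S\ref{sec:exact}).
\end{itemize}

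\section{Background}

This section fixes notation for FGGs (\S\ref{sec:fgg}), monotone systems (\S\ref{sec:systems}), and the cost of arithmetic (\S\ref{sec:model}). It contains nothing new. Throughout, $\log$ is to base 2, $e_i$ is the $i$th unit vector, and $\one$ is the all-ones vector. Inequalities (including strict ones), maxima, minima, and absolute values apply to each entry of a vector or matrix.

\subsection{Factor graph grammars}
\label{sec:fgg}

\begin{definition}
A \emph{FGG} \citep{chiang+riley} has a start nonterminal $S$ and finitely many rules $X\rightarrow R$, where $X$ is a nonterminal and $R$ is a hypergraph such that
\begin{itemize}
\item each node is a variable, with a domain of values;
\item each edge $e$ has a sequence $\mathit{att}(e)$ of endpoints, and carries either a nonterminal $\mathit{lab}(e)$ or a \emph{factor} $F(e)$, which is a nonnegative function of its endpoints;
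\item a sequence $\mathit{ext}$ of nodes is marked as \emph{external}.
\end{itemize}
A \emph{derivation} begins with an edge labeled $S$ that has no endpoints. It rewrites edges labeled $X$ using rules $X\rightarrow R$, gluing the external nodes of $R$ to the endpoints of the edge, until only factors remain. The \emph{sum--product} $Z_G\in[0,\infty]$ is the sum, over all derivation trees and all assignments to the variables of the derived graph, of the product of the factors.
\end{definition}

We assume that every domain has at most $m$ elements and every right-hand side has at most $k+1$ nodes, and we call $k$ the \emph{width}. Let $\|G\|$ be the number of rules plus the total number of edges in right-hand sides, and put
\[ M=\|G\|\,m^{k+1}. \]
When rules have boundedly many edges, $M=O(|G|m^{k+1})$.

\citet[\S5.1]{chiang+riley} introduce an unknown $\psi_X(\xi)$ for each nonterminal $X$ and each assignment $\xi$ to its endpoints. They show that $Z_G=\psi_S()$ in the least solution of
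\begin{equation}
\psi_X(\xi)=\sum_{X\rightarrow R}\ \sum_{\xi'(\mathit{ext})=\xi}\ \prod_{\text{factors }e}F(e)(\xi'(\mathit{att}(e)))\prod_{\text{other }e}\psi_{\mathit{lab}(e)}(\xi'(\mathit{att}(e))),
\label{eq:fgg}
\end{equation}
where $\xi'$ ranges over assignments to the nodes of $R$, and $e$ over the edges of $R$.

\subsection{Monotone systems}
\label{sec:systems}

\begin{definition}
A \emph{quadratic system} in $n$ unknowns is an equation $x=f(x)$ with
\[ f(x)=f(0)+f'(0)x+B(x,x), \]
where $B\colon\mathbb{R}^n\times\mathbb{R}^n\rightarrow\mathbb{R}^n$ is symmetric and bilinear, and all coefficients are nonnegative. We write $|f|$ for the number of monomials. The \emph{least solution} is $q=\lim_{t}f^t(0)\in[0,\infty]^n$. The system is \emph{clean} if $q>0$, and \emph{finite} if $q<\infty$.
\end{definition}

Every nonnegative solution is at least $q$. We will often use the identities
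\begin{equation}
f(x+u)=f(x)+f'(x)u+B(u,u),\qquad f'(x+u)=f'(x)+2B(u,\cdot).
\label{eq:taylor}
\end{equation}
Every quadratic system has the form (\ref{eq:fgg}) for a FGG without nodes: use one nonterminal for each unknown and one rule for each monomial, with the coefficient as a constant factor.

\begin{example}[\citealp{ekl}]
\label{eg:chain}
The system
\[ x_1=\tfrac12+\tfrac12x_1^2,\qquad x_i=\tfrac14(x_{i-1}+x_i)^2\quad(2\leq i\leq n) \]
has least solution $\one$. After $t$ Newton steps from $0$, we have $1-x_1=2^{-t}$. The iterates satisfy $x\leq f(x)$, which forces $1-x_i\geq\sqrt{1-x_{i-1}}$. So $x_n$ stays below $\frac12$ while $t<2^{n-1}$.
\end{example}

\subsection{Arithmetic}
\label{sec:model}

An \emph{operation} is an exact addition, subtraction, multiplication, division, or comparison. Unit-cost arithmetic is also implicit in the bounds of Chiang and Riley. The rest of the work in our algorithms is indexing, which takes time polynomial in $M$ and the length of the input.

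PosSLP is the problem of deciding whether a circuit with gates $+,-,\times$ and input $1$ computes a positive integer. A computation with polynomially many operations on rational inputs can be simulated in polynomial time with an oracle for PosSLP \citep{abkm}. We need two published bounds on the numbers that can arise.

\begin{theorem}[{\citealp[Theorem 1 of the arXiv version]{sey}}]
\label{thm:sey}
Let $f$ be a clean, finite quadratic system with rational coefficients, whose encoding has $\lambda$ bits. Then for all $i$,
\[ 2^{-\lambda(2^n-1)}\leq q_i\leq 2^{2(n+1)(\lambda+2(n+1)\log(2n+2))5^n}. \]
\end{theorem}

\begin{theorem}[{\citealp[Theorem 1, for degree 4]{jpt}}]
\label{thm:jpt}
Let $Y\subseteq\mathbb{R}^n$, $n\geq2$, be a nonempty compact set defined by a conjunction of $l$ polynomial equations and weak inequalities, and let $P$ be a polynomial. Suppose that all these polynomials have degree at most $4$ and integer coefficients of absolute value at most $H$. Then $\min_Y P$ is either zero or has absolute value at least
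\[ \bigl(2^{4-n/2}\,4^n\max(H,2n+2l)\bigr)^{-n8^n}. \]
\end{theorem}
When $n=1$, we apply this with a dummy variable fixed at zero.

\section{Jumps}
\label{sec:jumps}

In this section, $g$ is a finite quadratic system with bilinear part $B$ and least solution $p$, and $J=g'(p)$.

\begin{definition}
A \emph{strict cone vector} for $g$ is a vector $w>0$ with $Jw<w$. A point $x$ is \emph{admissible} if $0\leq x\leq p$ and $x\leq g(x)$. Its \emph{error} is $p-x$, and its \emph{residual} is $g(x)-x$.
\end{definition}

If $g$ has a strict cone vector, then $J$ has spectral radius less than one. So does every nonnegative matrix below $J$, and every principal submatrix of such a matrix. In particular, $(I-g'(x))^{-1}=\sum_t g'(x)^t\geq I$ for admissible $x$.

\begin{definition}
\label{def:steps}
At a point $x$, let $\Gamma=(I-g'(x))^{-1}$ and $d=\Gamma(g(x)-x)$. For $0<\sigma\leq\frac12$ and $i=1,\ldots,n$, let
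\begin{align*}
v^i&=\Gamma e_i/\Gamma_{ii}, & \Delta_i&=1-4d_ic^i_i,\\
c^i&=\Gamma B(v^i,v^i), & t_i&=\begin{cases}2d_i/(1+\sigma)&\text{if $\Delta_i\leq\sigma^2$}\\0&\text{otherwise.}\end{cases}
\end{align*}
The \emph{Newton step} and the \emph{jump} are
\[ \Newt(x)=x+d,\qquad \Jump_\sigma(x)=x+d+\max_i\,t_i^2c^i. \]
A \emph{round} is the sequence of three steps $\Round_\sigma=\Newt\circ\Jump_\sigma\circ\Newt$.
\end{definition}

Either kind of step takes $O(n^3+n|g|)$ operations. The idea is that $v^i$ describes how the other unknowns respond when $x_i$ is raised. Along this direction, the system is modeled by the scalar equation $t=d_i+c^i_it^2$, whose discriminant is $\Delta_i$. When this equation nearly has a double root, the jump goes almost all the way to it.

\begin{example}
\label{eg:scalar}
Evaluate these formulas for $x=\frac12+\frac12x^2$, at a point with error $y>0$. Then $d=y/2$, $c=1/(2y)$, and $\Delta=0$. The Newton step leaves error $y/2$, while the jump leaves error $\frac y2(1-(1+\sigma)^{-2})\leq\sigma y$.
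\end{example}

Doubling the Newton step at a double root is a classical device, which \citet{guo+lancaster} used for singular Riccati equations. A jump makes this decision separately for each unknown, and is safe at every admissible point. Part~\ref{item:half} below is the cone-vector argument of \citet{ekl}.

\begin{proposition}
\label{prop:safe}
Let $g$ have a strict cone vector $w$, and let $x$ be admissible, with error $y$.
\begin{enumerate}
\item \label{item:newton} We have $y=d+\Gamma B(y,y)$ and $0\leq d\leq y$. The point $\Newt(x)$ is admissible, with residual $B(d,d)$.
\item \label{item:half} If $y\leq\mu w$, then $p-\Newt(x)\leq\frac12\mu w$.
\item \label{item:v} For every $i$, we have $y_iv^i\leq y$ and $d+y_i^2c^i\leq y$.
\item \label{item:jump} The point $\Jump_\sigma(x)$ is admissible, and $\Jump_\sigma(x)_i\geq x_i+t_i\geq x_i$ for every $i$.
\end{enumerate}
\end{proposition}

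\begin{proof}
Let $r\geq0$ be the residual of $x$. By (\ref{eq:taylor}),
\begin{equation}
y=r+g'(x)y+B(y,y),\qquad g'(x)=J-2B(y,\cdot),
\label{eq:error}
\end{equation}
and for any $\delta$, the residual of $x+\delta$ is $r-(I-g'(x))\delta+B(\delta,\delta)$. Part~\ref{item:newton} follows. For part~\ref{item:half}, we have $(I-g'(x))w\geq2B(y,w)$, so
\[ p-\Newt(x)=\Gamma B(y,y)\leq\mu\Gamma B(y,w)\leq\tfrac12\mu w. \]

Next, we claim that
\begin{equation}
\Gamma u\geq(\Gamma u)_i\,v^i\qquad\text{for all $u\geq0$.}
\label{eq:potential}
\end{equation}
The difference $z$ of the two sides has $z_i=0$, and $(I-g'(x))z$ agrees with $u$ outside coordinate $i$. Deleting row and column $i$ from $I-g'(x)$ leaves a matrix with a nonnegative inverse, so $z\geq0$. Applying (\ref{eq:potential}) to $y=\Gamma(r+B(y,y))$ gives $y\geq y_iv^i$. Hence $y=d+\Gamma B(y,y)\geq d+y_i^2c^i$, which proves part~\ref{item:v}.

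For part~\ref{item:jump}, let $\phi(t)=d_i-t+c^i_it^2$. Then $\phi(0)\geq0\geq\phi(y_i)$ by part~\ref{item:v}. So $\Delta_i\geq0$, and the least root of $\phi$, which is $2d_i/(1+\sqrt{\Delta_i})$, is at most $y_i$. By its definition, $t_i$ lies between $0$ and this root. Therefore $t_i\leq y_i$ and $\phi(t_i)\geq0$.

Put $\delta=d+t_i^2c^i$. Then $0\leq\delta\leq y$ and $\delta_i\geq t_i$, and so $\delta\geq t_iv^i$ by (\ref{eq:potential}). The residual of $x+\delta$ is $B(\delta,\delta)-t_i^2B(v^i,v^i)\geq0$, so $x+\delta$ is admissible. Finally, $\Jump_\sigma(x)$ is the maximum of these $n$ points, and a maximum of admissible points is admissible because $g$ is monotone.
\end{proof}

\section{Convergence}
\label{sec:convergence}

In Example~\ref{eg:scalar}, one jump gains as many bits as we like. A general system is harder, because it may have many nearly singular parts, joined by dependencies that are negligible at one precision and decisive at another. The next proposition says that this picture changes at most $2n$ times as the error shrinks.

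\begin{proposition}
\label{prop:fast}
Let $g$ be a finite quadratic system with a strict cone vector $w$. There is a set $\Scales$ of at most $2n$ positive numbers, depending only on $g$ and $w$, with the following property. Let $0<\sigma\leq\frac12$ and $\Lambda=256n/\sigma^4$, and let $\mu>0$ be such that no element of $\Scales$ lies in $(\mu/\Lambda,\mu\Lambda)$. Then for every admissible $x$,
\[ p-x\leq\mu w\quad\Longrightarrow\quad p-\Round_\sigma(x)\leq2\sigma\mu w. \]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:fast}.
\end{proof}

Informally, rescaling by $w$ turns $J$ into the transition matrix of a Markov chain, and the quadratic terms act on this chain at a rate proportional to $\mu$. When $\mu$ is far from $\Scales$, the states that matter fall into groups that mix much faster than this rate and are left much more slowly. Each group then behaves like Example~\ref{eg:scalar}. We find one representative per group by eliminating states one at a time, as in stochastic complementation \citep{meyer}. The overall pattern, with a few slow stretches separated by long steps, resembles the interior-point method of \citet{vavasis+ye}.

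Two obstacles remain. First, a system need not have a strict cone vector. We create one by scaling all coefficients down very slightly; \citet{esy-reg} similarly lower rule weights to remove criticality. Second, the algorithm knows neither $\Scales$ nor $\mu$, so it cannot pick the right $\sigma$. It suffices to sweep $\log(1/\sigma)$ up and down through the powers of two, as in Algorithm~\ref{alg:solve}.

\begin{algorithm}
\begin{algorithmic}
\State compute $2^{-a}$ for $a=1,2,4,\ldots,2^K$ by repeated squaring
\State let $\eta=2^{-2^K}$ and $g=(1-\eta)f$ \Comment{all steps below are for $g$}
\State let $a_0$ be the least power of two with $a_0\geq8+\log n$
\State $x\leftarrow0$
\For{$\mathit{sweep}\leftarrow1,\ldots,2n+1$}
  \State do $x\leftarrow\Newt(x)$, $5a_0$ times
  \For{$a\leftarrow1,2,4,\ldots,2^K$ and then $a\leftarrow2^K,\ldots,4,2,1$}
    \State do $x\leftarrow\Round_\sigma(x)$ with $\sigma=2^{-a}$, $20$ times
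  \EndFor
  \State do $x\leftarrow\Newt(x)$, $5a_0$ times
\EndFor
\State \Return $x$
\end{algorithmic}
\caption{Newton's method with jumps, for a quadratic system $f$ and an integer $K\geq1$.}
\label{alg:solve}
\end{algorithm}

\begin{theorem}
\label{thm:converge}
Let $f$ be a clean, finite quadratic system with real coefficients and least solution $q$, and let $\eta=2^{-2^K}$. Algorithm~\ref{alg:solve} takes $O(n(K+\log n))$ steps, all of which are well defined, and returns $x$ such that
\[ 0\leq x\leq q\qquad\text{and}\qquad0\leq f(x)-x\leq2\eta q. \]
\end{theorem}

\begin{proof}
The number of steps is $(2n+1)(10a_0+120(K+1))$. Let $p\leq q$ be the least solution of $g=(1-\eta)f$, and put $w=q-p$. Since $q=\eta q+g(q)$, identity (\ref{eq:taylor}) for $g$ gives
\[ w=\eta q+g(q)-g(p)=\eta q+Jw+B(w,w). \]
So $w$ is a strict cone vector for $g$, and $\eta q\leq w\leq q$. By Proposition~\ref{prop:safe}, all steps are well defined, and the iterates are admissible and nondecreasing.

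Say that the algorithm has \emph{reached} $\ell$ if $p-x\leq2^\ell w$. Once this holds, it continues to hold, and it also holds for every larger $\ell$. At the start, the algorithm has reached $2^K$, because $p\leq q\leq w/\eta$. We show that it finally reaches $-2^K$.

The numbers $\log s$ for $s\in\Scales$ cut $[-2^K,2^K]$ into at most $2n+1$ intervals. Let $[\alpha,\omega]$ be one of them. It is enough to show that if $\omega$ has been reached when a sweep begins, then $\alpha$ has been reached when it ends.

A Newton step leads from $\ell$ to $\ell-1$. If $\omega-\alpha<10a_0$, then the $10a_0$ Newton steps outside the inner loop suffice. Otherwise, let $a_*$ be the largest power of two with $10a_*\leq\omega-\alpha$. Then $a_0\leq a_*\leq2^K$ and $\omega-\alpha<20a_*$.

For $\sigma=2^{-a}$ with $a\geq a_0$, we have $\log\Lambda=8+\log n+4a\leq5a$ and $2\sigma\leq2^{-a/2}$. By Proposition~\ref{prop:fast}, a round leads from $\ell$ to $\ell-a/2$ whenever $\alpha+5a\leq\ell\leq\omega-5a$. Consequently,
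\begin{equation}
\text{20 rounds lead from any $\ell\leq\omega-5a$ to $\max(\ell-10a,\ \alpha+5a)$.}
\label{eq:twenty}
\end{equation}
Now follow the sweep, ignoring the rounds not mentioned.
\begin{enumerate}
\item The opening Newton steps reach $\omega-5a_0$.
\item On the way up, for each $a$ with $a_0\leq a<a_*$, (\ref{eq:twenty}) leads from $\omega-5a$ to $\omega-10a$, because $\omega-\alpha\geq20a$. So $\omega-5a_*$ is reached.
\item On the way down, for $a=a_*$, (\ref{eq:twenty}) leads to $\alpha+5a_*$, because $\omega-\alpha<20a_*$.
\item For each later $a\geq a_0$, (\ref{eq:twenty}) leads from $\alpha+10a\leq\omega-5a$ to $\alpha+5a$. So $\alpha+5a_0$ is reached.
\item The closing Newton steps reach $\alpha$.
\end{enumerate}
At the end, therefore, $p-x\leq\eta w\leq\eta q$, and
\[ x\leq g(x)\leq f(x)\leq f(p)=p+\eta f(p)\leq p+\eta q\leq x+2\eta q. \qedhere \]
\end{proof}

\section{Inference}
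\label{sec:inference}

We now return to FGGs, and consider first approximation (\S\ref{sec:approx}) and then exact queries (\S\ref{sec:exact}). From here on, factor values are rational, with numerators and denominators of at most $L$ bits. The equations (\ref{eq:fgg}) can be brought into the form we need by standard transformations \citep{ey}.

\begin{proposition}
\label{prop:quadratic}
Given a FGG $G$ with finite domains, $O(M^2)$ operations suffice either to establish that $Z_G=0$ or to construct a clean quadratic system $f$ such that:
\begin{enumerate}
\item $n$ and $|f|$ are in $O(M)$, and the encoding of $f$ has $\lambda=O(M^3L)$ bits.
\item $q_1=Z_G$, and $f$ is finite if and only if $Z_G$ is.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:quadratic}.
\end{proof}

\subsection{Approximating the sum--product}
\label{sec:approx}

Example~\ref{eg:chain} shows that the residual may have to be doubly exponentially small before the error is small at all. With Theorem~\ref{thm:converge}, such a residual is affordable. This gives our main result.

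\begin{theorem}
\label{thm:main}
Let $G$ be any FGG with finite domains and $L$-bit factor values, let $M=\|G\|m^{k+1}$, and let $b\geq1$ be an integer. Then
\[ O\bigl(M^4(M+\log(Lb))\bigr) \]
operations suffice to decide whether $Z_G$ is finite and, if it is, to compute a rational $\tilde Z$ with
\[ (1-2^{-b})Z_G\leq\tilde Z\leq Z_G. \]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:quadratic}; we may assume that it produces a system $f$. By Theorem~\ref{thm:sey}, there is a number $U$ with $\log U\leq\lambda2^{O(n)}$ such that, if $f$ is finite, then $1/U\leq q_i\leq U$ for all $i$. We take $\log U$ to be a power of two, so that $U$ can be computed by $O(n+\log\lambda)$ squarings. Put $b'=b+\log U$. For each multiple $z$ of $2^{-b'}$ in $[0,U]$, consider the box
\[ Y_z=\{x\in[0,U]^n\mid x_1\leq z\}. \]
It is defined by $2n+1$ linear inequalities whose integer coefficients have $O(b')$ bits. After multiplication by an integer of $O(\lambda)$ bits, $\sum_i(f_i(x)-x_i)^2$ is a polynomial of degree at most 4 whose integer coefficients have $O(\lambda)$ bits. By Theorem~\ref{thm:jpt}, if $Y_z$ contains no solution of $x=f(x)$, then $\|f(x)-x\|_\infty\geq2^{-(\lambda+b')2^{O(n)}}$ throughout $Y_z$. All constants here are explicit. So we can choose $K=O(n+\log(\lambda b))$ such that, with $\eta=2^{-2^K}$ and for every such $z$,
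\begin{equation}
\text{if some $x\in Y_z$ has $\|f(x)-x\|_\infty\leq2\eta U$, then $Y_z$ contains a solution.}
\label{eq:gap}
\end{equation}

Run Algorithm~\ref{alg:solve} with this $K$, without knowing whether $f$ is finite. Say that the run \emph{succeeds} if it meets no singular matrix or zero denominator, and its output satisfies $x\in[0,U]^n$ and $\|f(x)-x\|_\infty\leq2\eta U$. If $f$ is finite, the run succeeds by Theorem~\ref{thm:converge}. Conversely, if the run succeeds, then (\ref{eq:gap}) with $z=U$ gives a nonnegative real solution, so $f$ is finite. This decides finiteness.

If the run succeeds, return $\tilde Z=x_1$. By Theorem~\ref{thm:converge}, $x_1\leq q_1$. For the lower bound, let $z$ be the least multiple of $2^{-b'}$ with $z\geq x_1$; it is used only in the analysis. By (\ref{eq:gap}), $Y_z$ contains a solution, so $q_1\leq z$. Therefore
\[ q_1-x_1\leq2^{-b'}=2^{-b}/U\leq2^{-b}q_1. \]
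There are $O(M(M+\log(Lb)))$ steps, and each takes $O(M^3)$ operations.
\end{proof}

The dependence on $b$ is optimal, even for a fixed grammar. The FGG for $x=\frac12+\frac14x^2$ has $Z_G=2-\sqrt2$, and a fraction with denominator $D$ is at distance $\Omega(D^{-2})$ from this number. Starting from $b\geq2$ and finitely many rational constants, $t$ operations produce only fractions of $O(2^t\log b)$ bits. So relative error $2^{-b}$ requires $t=\Omega(\log b)$.

\subsection{Exact queries}
\label{sec:exact}

Because the cost is logarithmic in $b$, we can ask for exponentially many bits, which is enough to separate $Z_G$ from any given threshold that it does not equal. \citet{esy-pps} took the same route for systems whose coefficients sum to at most one.

\begin{theorem}
\label{thm:exact}
Let $G$ be as in Theorem~\ref{thm:main}, and let $\tau$ be a rational number of at most $L$ bits.
\begin{enumerate}
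\item It can be decided in $O(M^4(M+\log L))$ operations whether $Z_G<\tau$, $Z_G=\tau$, or $Z_G>\tau$.
\item Fix a bound on the width, and let domains and factors be given as explicit tables. Then deciding whether $Z_G\geq\tau$, and deciding whether $Z_G$ is finite, are both polynomial-time Turing equivalent to $\PosSLP$.
\end{enumerate}
\end{theorem}

\begin{proof}
The cases $Z_G=0$ and $Z_G=\infty$ are detected as above. Otherwise, let $f$ and $U$ be as in the previous proof. The solutions of $x=f(x)$ in $[0,U]^n$ form a nonempty compact set, on which the minimum of $x_1-\tau$ is $Z_G-\tau$. Clear denominators and apply Theorem~\ref{thm:jpt}. This gives an explicit power of two $b_0\leq(\lambda+L)2^{O(n)}$ such that either $Z_G=\tau$ or $|Z_G-\tau|>2\cdot2^{-b_0}$.

Apply Theorem~\ref{thm:main} with $b=b_0+\log U$, so that $|\tilde Z-Z_G|\leq2^{-b_0}$, and compute $2^{-b_0}$ by repeated squaring. If $|\tilde Z-\tau|\leq2^{-b_0}$, then $Z_G=\tau$. If not, $Z_G-\tau$ has the sign of $\tilde Z-\tau$. Since $\log b=O(M+\log L)$, the first claim follows.

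At bounded width, $M$ is polynomial in the length of the input, so both problems are in $\mathrm{P}^{\PosSLP}$ (\S\ref{sec:model}). The converse is known. It is PosSLP-hard to decide whether $q_1\geq1$ in a finite quadratic system \citep{ey}. Adding the equation $x_0=x_0x_1+1$ reduces this question to whether $q_0=\infty$ \citep{sey}. Both systems come from FGGs without nodes (\S\ref{sec:systems}).
\end{proof}

The termination probabilities of a recursive Markov chain with any number of exits, or of a probabilistic pushdown automaton, form the least solution of a quadratic system that can be built in polynomial time \citep{ey}. By Theorem~\ref{thm:exact}, comparing such a probability with a rational number is in $\mathrm{P}^{\PosSLP}$, and so is deciding almost-sure termination. \citet{ey} proved both problems PosSLP-hard, so their complexity is now determined up to polynomial-time Turing reductions.

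\section{Conclusion}

Nonlinear recursion does not make inference in FGGs intractable, as measured by arithmetic operations. For nonrecursive and linearly recursive FGGs, the algorithms of \citet{chiang+riley} are still faster, and we have not tried to optimize the exponent of $M$. Our bounds do not give polynomial time in the bit model, because the iterates can have exponentially many digits. By Theorem~\ref{thm:exact}, exact comparison at bounded width is possible in polynomial time in that model if and only if PosSLP is in P. It remains to be seen how jumps behave in floating-point arithmetic, and whether an adaptive choice of $\sigma$ makes them useful in practice.

\section*{Broader Impact}

These results may help in designing solvers for probabilistic programs and tools for verifying recursive stochastic systems. They are guarantees about exact arithmetic, and a finite-precision implementation would need its own error analysis before being relied on.

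\clearpage
\appendix

\section{Proof of Proposition~\ref{prop:fast}}
\label{app:fast}

Let $D$ be the diagonal matrix with diagonal $w$. Replace $g$ by $x\mapsto D^{-1}g(Dx)$, and replace the current point $x$ by $D^{-1}x$. The quantities $d$, $v^i$, $c^i$, $\Delta_i$, $t_i$ of Definition~\ref{def:steps} become $D^{-1}d$, $w_iD^{-1}v^i$, $w_i^2D^{-1}c^i$, $\Delta_i$, $t_i/w_i$. So both kinds of step commute with this change of coordinates, and we may assume that
\[ w=\one,\qquad J\one<\one. \]
For a set $A$ of indices, $\bar A$ is its complement, and $u_A$ is the vector $u$ with the entries outside $A$ set to zero. We will repeatedly use the inequality
\begin{equation}
2B(p,u)\leq Ju\qquad\text{for all $u\geq0$,}
\label{eq:BJ}
\end{equation}
which holds because $J=g'(0)+2B(p,\cdot)$.

\subsection{Eliminating unknowns}
\label{app:eliminate}

Let $T$ be a set of indices. Let $W\geq0$ be the $n\times n$ matrix that equals $(I-J_{TT})^{-1}$ on $T\times T$ and is zero elsewhere. For $i\notin T$, define a column vector, a row vector, and a number:
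\[ h^i=e_i+WJe_i,\qquad \nu^i=e_i^\top+e_i^\top JW,\qquad \gamma_i=\nu^i(I-J)e_i. \]
The vectors $h^i$ and $\nu^i$ are nonnegative and agree with $e_i$ outside $T$. Both $(I-J)h^i$ and $\nu^i(I-J)$ vanish on $T$. For the substochastic chain $J$, $h^i_j$ is the probability that the first state outside $T$ on a path from $j$ is $i$. The vector $\nu^i$ counts expected visits during an excursion from $i$ through $T$, and $\gamma_i$ is the probability that the excursion does not return to $i$.

Every vector $u$ satisfies
\begin{equation}
u=\sum_{j\notin T}u_jh^j+W(I-J)u,
\label{eq:interpolate}
\end{equation}
as one checks on $T$ and on $\bar T$ separately. Taking $u=\one$ gives
\begin{equation}
\sum_{j\notin T}WJe_j\leq\sum_{j\notin T}h^j\leq\one.
\label{eq:hsum}
\end{equation}
The row vector $\nu^i(I-J)$ has the entry $\gamma_i$ at $i$, the entry $-\nu^iJe_j\leq0$ at every other $j\notin T$, and zeros on $T$. Its entries sum to $\nu^i(I-J)\one>0$. Therefore
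\begin{equation}
\gamma_i>\sum_{j\notin T\cup\{i\}}\nu^iJe_j\geq0,\qquad\text{and}\qquad|\nu^i(I-J)u|\leq\gamma_i\mu\quad\text{if $0\leq u\leq\mu\one$.}
\label{eq:row}
\end{equation}
Finally, by the formula for the inverse of a block matrix, adding $i$ to $T$ changes $W$ to
\begin{equation}
W+h^i\nu^i/\gamma_i.
\label{eq:update}
\end{equation}

\subsection{The scales}

We define $\Scales$ by a greedy process, which is used only in the analysis. It maintains sets $T\subseteq A$, both initially empty, and the vector $\beta=B(\one_A,\one_A)$. There are two kinds of move, each with a score:
\begin{itemize}
\item \emph{Activate} an index $j\notin A$ by adding it to $A$. The score is $p_j$.
\item \emph{Eliminate} an index $i\in A\setminus T$ by adding it to $T$. The score is $\gamma_i/(\nu^i\beta)$, computed before the move, or $\infty$ if $\nu^i\beta=0$.
\end{itemize}
The process always makes an available move of highest score, breaking ties in a fixed way. It ends after exactly $2n$ moves. Let $\Scales$ consist of the scores of these moves, other than $0$ and $\infty$.

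We claim that a move with score $s>0$ increases each entry of $W\beta$ by at most $1/s$. For an elimination, this follows from (\ref{eq:update}) and $h^i\leq\one$. For the activation of $j$, let $A'=A\cup\{j\}$. Every $l\in A$ was activated while $j$ was available, so $p_l\geq p_j$, and thus $\one_{A'}\leq p/p_j$. By (\ref{eq:BJ}), $\beta$ increases by
\[ B(\one_A+\one_{A'},e_j)\leq2B(p,e_j)/p_j\leq Je_j/p_j, \]
and $WJe_j\leq\one$ by (\ref{eq:hsum}). This proves the claim.

Now let $\sigma$, $\Lambda$, and $\mu$ be as in Proposition~\ref{prop:fast}, and put
\[ \theta=4n/\Lambda=\sigma^4/64. \]
Stop the process just before its first move of score less than $\mu$, or at the end if there is no such move. From now on, $T$, $A$, $W$, and $\beta$ refer to this moment. Since $\Scales$ avoids $(\mu/\Lambda,\mu\Lambda)$, every move made so far had score at least $\mu\Lambda$, and every available move has score at most $\mu/\Lambda$. Hence
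\begin{gather}
p_j\geq\mu\quad(j\in A),\qquad p_j\leq\mu/\Lambda\quad(j\notin A),\label{eq:active}\\
\mu W\beta\leq(2n/\Lambda)\one\leq\theta\one,\label{eq:mix}\\
0<\gamma_i\leq(\mu/\Lambda)\,\nu^i\beta\leq\theta\mu\,\nu^i\beta\qquad(i\in A\setminus T).\label{eq:stay}
\end{gather}

\subsection{Regular vectors}

Let $\zeta=\mu^2\beta+(\mu/\Lambda)J\one_{\bar A}$. Since $\bar A\subseteq\bar T$, (\ref{eq:hsum}) and (\ref{eq:mix}) give $W\zeta\leq(2n+1)(\mu/\Lambda)\one\leq\theta\mu\one$.

\begin{definition}
A vector $u$ is \emph{small} if $0\leq u\leq\min(\mu\one,p)$. It is \emph{regular} if it is small and $|(I-J)u|\leq2\zeta$ holds on $T$.
\end{definition}

If $u$ and $u'$ are small, then by (\ref{eq:active}) and (\ref{eq:BJ}),
\begin{equation}
\begin{split}
0\leq B(u,u')-B(u_A,u'_A)&=B(u_{\bar A},u')+B(u_A,u'_{\bar A})\\
&\leq2(\mu/\Lambda)B(p,\one_{\bar A})\leq(\mu/\Lambda)J\one_{\bar A}.
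\end{split}
\label{eq:inactive}
\end{equation}
In particular,
\begin{equation}
0\leq B(u,u')\leq\zeta\qquad\text{for small $u,u'$.}
\label{eq:zeta}
\end{equation}
By (\ref{eq:interpolate}), a regular vector is nearly determined by its entries outside $T$:
\begin{equation}
\Bigl|u-\sum_{j\notin T}u_jh^j\Bigr|\leq2W\zeta\leq2\theta\mu\one.
\label{eq:regular}
\end{equation}

\begin{proposition}
\label{prop:regular}
If $x$ is admissible and $p-x\leq\mu\one$, then $p-\Newt(x)$ is regular.
\end{proposition}
\begin{proof}
Let $d=\Newt(x)-x$ and $y=p-\Newt(x)$. Both lie between $0$ and $p-x$, so both are small. The residual of $\Newt(x)$ is $B(d,d)$. So (\ref{eq:error}), applied at $\Newt(x)$, gives $(I-J)y=B(d,d)-B(y,y)$. Now use (\ref{eq:zeta}).
\end{proof}

\subsection{Reduction to one unknown}
\label{app:average}

Fix $i\in A\setminus T$, and abbreviate
\[ \nu=\nu^i,\qquad\gamma=\gamma_i,\qquad\kappa=\nu\beta,\qquad\bar h=\one-h^i. \]
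By (\ref{eq:stay}), $\kappa>0$ and $\gamma\leq\theta\mu\kappa$. Also, $0\leq\bar h\leq\one$ and $\bar h_i=0$. The next proposition says that, after averaging with $\nu$, the quadratic part of the system sees only coordinate $i$ of a regular vector.

\begin{proposition}
\label{prop:average}
If $u$ and $u'$ are regular, then $|\nu B(u,u')-\kappa u_iu'_i|\leq10\theta\kappa\mu^2$.
\end{proposition}

\begin{proof}
Let $C$ be the matrix of the map $z\mapsto2\mu B(\one_A,z_A)$. Then $C\one=2\mu\beta$. Since $\mu\one_A\leq p$, (\ref{eq:BJ}) gives $0\leq C\leq J$. We first show that
\begin{equation}
\nu C\bar h\leq5\theta\mu\kappa.
\label{eq:escape}
\end{equation}
Let $J^\circ=J-C$, and define $W^\circ$ from $J^\circ$ and $T$ as in \S\ref{app:eliminate}, so that $0\leq W^\circ\leq W$. Put $z=\bar h-W^\circ C\bar h$. Outside $T$, we have $z=\bar h\geq0$. On $T$, we have
\[ (I-J^\circ)z=(I-J^\circ)\bar h-C\bar h=(I-J)\bar h=(I-J)\one\geq0. \]
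So $z\geq0$, by (\ref{eq:interpolate}) for $J^\circ$. Since $z_i=0$, it follows that $((I-J^\circ)z)_i\leq0\leq((I-J)\one)_i$. As $\nu$ is supported on $T\cup\{i\}$, we get
\[ \nu(I-J^\circ)z\leq\nu(I-J)\one. \]
On the other hand, $\nu(I-J)$ vanishes on $T$, and $z$ agrees with $\one-e_i$ outside $T$, so
\[ \nu(I-J)z=\nu(I-J)\one-\gamma. \]
Subtracting gives $\nu Cz\leq\gamma$. Moreover, $\bar h-z\leq WC\one=2\mu W\beta\leq2\theta\one$ by (\ref{eq:mix}). Hence $\nu C\bar h\leq\gamma+2\theta\nu C\one=\gamma+4\theta\mu\kappa$, which proves (\ref{eq:escape}).

Next, write
\[ \sum_{j\notin T}u_jh^j-u_i\one=\sum_{j\notin T\cup\{i\}}u_jh^j-u_i\bar h. \]
By (\ref{eq:hsum}), the right-hand side is a difference of two vectors that lie between $0$ and $\mu\bar h$. With (\ref{eq:regular}), this gives $|u_j-u_i|\leq\mu(\bar h_j+2\theta)$ for all $j$. The same holds for $u'$, so
\[ |u_ju'_l-u_iu'_i|\leq\mu^2(\bar h_j+\bar h_l+4\theta)\qquad\text{for all $j,l$.} \]
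Multiply by $\nu B(e_j,e_l)\geq0$ and sum over $j,l\in A$. These weights are symmetric and sum to $\kappa$, so
\[ |\nu B(u_A,u'_A)-\kappa u_iu'_i|\leq2\mu^2\nu B(\one_A,\bar h_A)+4\theta\kappa\mu^2=\mu\,\nu C\bar h+4\theta\kappa\mu^2\leq9\theta\kappa\mu^2. \]
Finally, $\bar A$ is disjoint from $T\cup\{i\}$. By (\ref{eq:inactive}) and (\ref{eq:row}), replacing $B(u_A,u'_A)$ with $B(u,u')$ changes the left-hand side by at most $(\mu/\Lambda)\nu J\one_{\bar A}\leq\mu\gamma\leq\theta\kappa\mu^2$.
\end{proof}

\subsection{Analysis of a round}

Let $x$ be admissible with $p-x\leq\mu\one$. Put $x'=\Newt(x)$, $x''=\Jump_\sigma(x')$, and $y=p-x'$. By Proposition~\ref{prop:regular}, $y$ is regular. Below, $\Gamma$, $d$, $v^i$, $c^i$, $\Delta_i$, and $t_i$ are evaluated at $x'$. We claim that
\begin{equation}
(p-x'')_i\leq\tfrac32\sigma\mu\qquad\text{for all $i\notin T$.}
\label{eq:claim}
\end{equation}
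Since $x''\geq x'$, this is clear if $y_i\leq\sigma\mu$. By (\ref{eq:active}), that covers every $i\notin A$. So let $i\in A\setminus T$ with $y_i>\sigma\mu$, and use the notation of \S\ref{app:average}.

Let $u$ be either of the vectors $y$ and $y_iv^i$, and put $z=\Gamma B(u,u)$. In both cases, $u_i=y_i$. By parts \ref{item:newton} and~\ref{item:v} of Proposition~\ref{prop:safe}, $u$ and $z$ lie between $0$ and $y$, so they are small. They are also regular. Indeed, $(I-g'(x'))v^i$ vanishes outside coordinate $i$, so for $u=y_iv^i$ we have $(I-J)u=-2B(y,u)$ on $T$. And for either choice of $u$,
\begin{equation}
(I-J)z+2B(y,z)=B(u,u).
\label{eq:z}
\end{equation}
Regularity follows from (\ref{eq:zeta}).

Multiply (\ref{eq:z}) on the left by $\nu$. By (\ref{eq:row}), the first term has absolute value at most $\gamma\mu\leq\theta\kappa\mu^2$. Apply Proposition~\ref{prop:average} to the other two terms, and divide by $\kappa$. The result is
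\[ |2y_iz_i-y_i^2|\leq(1+20+10)\theta\mu^2\leq\tfrac12\sigma^4\mu^2\leq\tfrac12\sigma^2y_i^2. \]
For $u=y$, we have $z_i=y_i-d_i$, and for $u=y_iv^i$, we have $z_i=y_i^2c^i_i$. Therefore
\[ 2d_i\geq(1-\tfrac12\sigma^2)y_i\qquad\text{and}\qquad2c^i_i\geq(1-\tfrac12\sigma^2)/y_i. \]
It follows that $\Delta_i\leq1-(1-\frac12\sigma^2)^2\leq\sigma^2$. So the test in Definition~\ref{def:steps} is passed, and
\[ t_i=\frac{2d_i}{1+\sigma}\geq(1-\tfrac12\sigma^2)(1-\sigma)y_i\geq(1-\tfrac32\sigma)y_i. \]
By part~\ref{item:jump} of Proposition~\ref{prop:safe}, $(p-x'')_i\leq y_i-t_i\leq\frac32\sigma\mu$. This proves (\ref{eq:claim}).

The final error $p-\Round_\sigma(x)=p-\Newt(x'')$ is at most $p-x''$, and it is regular by Proposition~\ref{prop:regular}. Combining (\ref{eq:regular}), (\ref{eq:claim}), and (\ref{eq:hsum}) gives
\[ p-\Round_\sigma(x)\leq(\tfrac32\sigma+2\theta)\mu\one\leq2\sigma\mu\one, \]
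which proves Proposition~\ref{prop:fast}. \qed

\section{Proof of Proposition~\ref{prop:quadratic}}
\label{app:quadratic}

We work in $[0,\infty]$, with $0\cdot\infty=0$. Each rule, together with each assignment to its nodes, contributes one monomial to (\ref{eq:fgg}), whose degree is the number of nonterminal edges in the rule. So the number of monomials plus the sum of their degrees is at most $M$, and all coefficients can be computed in $O(M)$ operations. We keep $\psi_S()$ and those unknowns that occur in one of these monomials or have one in their equation. Then we proceed as follows.
\begin{enumerate}
\item For each product $u_1\cdots u_l$ of $l\geq3$ unknowns, introduce the equations $z_2=u_1u_2$ and $z_j=z_{j-1}u_j$ for $3\leq j\leq l$, and replace the product by $z_l$. The old and new solutions are in order-preserving bijection, so the least solution is unchanged on the old unknowns.
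\item Delete the monomials with coefficient zero. Repeatedly mark every unknown whose equation has a monomial all of whose unknowns are marked; a constant term qualifies. By induction on $t$, the unknowns marked within $t$ passes are exactly those that are positive after $t$ iterations of the system from $0$. If $\psi_S()$ is never marked, then $Z_G=0$. Otherwise, delete the unmarked unknowns and all monomials containing them. What remains is clean.
\item Keep only the unknowns on which $\psi_S()$ depends, directly or indirectly, and $\psi_S()$ itself, which we number first. Call this system $f$.
\end{enumerate}
There are $O(M)$ marking passes of cost $O(M)$ each, and $f$ has $O(M)$ unknowns and monomials. Each coefficient is a sum of at most $M$ products of at most $M$ factor values, so it has $O(M^2L)$ bits, and $\lambda=O(M^3L)$.

By construction, $q_1=Z_G$. All coefficients of $f$ and all entries of $q$ are positive. So if $q_j=\infty$ and $x_j$ occurs in $f_i$, then $q_i=\infty$. Since $x_1$ depends on every other unknown, $f$ is finite if and only if $q_1$ is. \qed

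\end{document}
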